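# The dual semismooth Newton method with line search can need order γ⁻² iterations for box-constrained heat control with small diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the semismooth Newton method for the Fenchel dual of a box-constrained parabolic control problem with control cost $\gamma$. With exact or Armijo line search, the standard descent estimate shows that $O(\gamma^{-2}\log(1/\varepsilon))$ iterations reduce the dual objective gap by a factor $\varepsilon$. We prove that the heat equation attains this order for both line searches, on any bounded domain and with any constant bounds $a<0<b$. The target and a small diffusion coefficient are chosen depending on $\gamma$ and $\varepsilon$. The method starts from zero, and steps are counted from the first iterate, where the gap is of order one. From that point steepest descent needs only $O(\gamma^{-1}\log(1/\varepsilon))$ steps. For each fixed diffusion coefficient we also prove a lower bound of order $\gamma^{-1}$ for the Armijo rule. All results concern the iteration in function space with exact Newton solves.

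## 1 Introduction

Our subject is the tracking problem

$$\min_{a\le u\le b}\ \frac12\iint_Q|y-y_d|^2\,dx\,dt+\frac\gamma2\iint_{\mathcal O}|u|^2\,dx\,dt, \tag{1.1}$$

where the state solves

$$\partial_ty-\nu\Delta y=u\chi_{\mathcal O}\ \text{ in }Q,\qquad y=0\ \text{ on }\partial\Omega\times(0,T),\qquad y(0)=0. \tag{1.2}$$

The domain $\Omega$ is bounded and of any dimension, $O\subset\Omega$ is open and nonempty, $Q=\Omega\times(0,T)$ and $\mathcal O=O\times(0,T)$. The target $y_d$ lies in $L^2(Q)$, and the constants satisfy $\gamma,\nu>0$ and $a<0<b$.

Wang [1] solves such problems through their Fenchel dual, which is unconstrained and continuously differentiable. Its condition number grows like $\gamma^{-1}$. For small $\gamma$, [1] therefore recommends a semismooth Newton method, called Dual+SSN, in place of first-order methods, and remarks that a globalization can be added. We ask what global guarantee the method then has.

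Local superlinear convergence of such methods is classical [2]. Hinze and Vierling [3] globalized the dual iteration by an Armijo search on the dual objective. Wachsmuth [4] proved strong convergence and eventual superlinear convergence in a more general setting. For the initial phase, the usual descent argument gives a bound quadratic in the condition number, as in [5]. Global rates for a regularized semismooth Newton method are given in [6].

The closest lower bound that we know is due to de Klerk, Glineur and Taylor [7, Section 5]. It implies that the quadratic dependence is sharp if an adversary may choose each direction within the angle allowed by the spectral bounds of the Newton operator. Their example is a quadratic function, which Newton's method itself minimizes in one step. Cartis, Gould and Toint [8] showed that Newton's method can be as slow as steepest descent on nonconvex functions. Papadopoulos and Hintermüller [9] analyze the growth of active-set iteration counts under mesh refinement for obstacle problems, and observe no such growth for control constraints.

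In (1.1)–(1.2) neither the directions nor the nonlinearity can be chosen freely. We show that the quadratic dependence is nevertheless attained when $\nu$ is small. Thus, in the worst case over $\nu$ and $y_d$, the line-search Newton method needs more iterations than steepest descent by a factor of order $\gamma^{-1}$.

Section 2 states the results. Section 3 reduces them to problems with a more flexible nonlinearity, using the classical idea of chattering from relaxed control theory [10]. Section 4 contains the main construction, Section 5 treats fixed $\nu$, and Section 6 concludes. The reduction is proved in the Appendix.

## 2 The dual problem and the main results

### 2.1 Preliminaries

Norms and inner products are those of $L^2$. The control-to-state operator is

$$(Su)(t)=(S_\nu u)(t)=\int_0^te^{\nu(t-\tau)\Delta}(u\chi_{\mathcal O})(\tau)\,d\tau .$$

This formula also defines $S_0$, and $\|S_\nu\|\le T$ for all $\nu\ge0$. Let $\operatorname{Pr}$ be the projection onto $[a,b]$ and put $\theta(p)=\int_0^p\operatorname{Pr}(\xi/\gamma)\,d\xi$. The dual objective of [1], its gradient and its generalized Hessian are

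$$J(q)=\tfrac12\|q\|^2-\langle q,y_d\rangle+\iint_{\mathcal O}\theta(S^*q),$$

$$DJ(q)=q-y_d+S\operatorname{Pr}(S^*q/\gamma),\qquad H(q)=\mathrm{Id}+\gamma^{-1}S\,\chi_{[a,b]}(S^*q/\gamma)\,S^*.$$

The minimizer $\bar q$ gives the optimal state $y_d-\bar q$ and the optimal control $\bar u=\operatorname{Pr}(S^*\bar q/\gamma)$. Put $\kappa=1+T^2/\gamma$. Then $J$ is $1$-strongly convex, $DJ$ is $\kappa$-Lipschitz, and $\mathrm{Id}\le H(q)\le\kappa\,\mathrm{Id}$.

**Algorithm 1 (Dual+SSN with line search).** Start from $q^0=0$. Compute $d^k=-H(q^k)^{-1}DJ(q^k)$ and set $q^{k+1}=q^k+\sigma_kd^k$, using one of two rules.

- **(E)** $\sigma_k$ minimizes $J(q^k+\sigma d^k)$.
- **(A)** For fixed $c\in(0,\frac12)$ and $\beta\in(0,1)$, $\sigma_k$ is the first $\sigma$ among $1,\beta,\beta^2,\dots$ with $J(q^k+\sigma d^k)\le J(q^k)+c\sigma\langle DJ(q^k),d^k\rangle$.

We write $e_k=J(q^k)-J(\bar q)$ and $u^k=\operatorname{Pr}(S^*q^k/\gamma)$. Note that

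$$S(u^k-\bar u)=DJ(q^k)-(q^k-\bar q). \tag{2.1}$$

The following upper bound is standard.

**Theorem 2.1.** *We have $e_{k+1}\le(1-c_*\kappa^{-2})e_k$, with $c_*=1$ under (E) and $c_*=2c\beta$ under (A).*

*Proof.* Put $\lambda=-\langle DJ(q^k),d^k\rangle$. Then $\lambda\ge\|d^k\|^2$ and $\lambda\ge\|DJ(q^k)\|^2/\kappa\ge2e_k/\kappa$. Moreover,
$$J(q^k+\sigma d^k)\le J(q^k)-\sigma\lambda+\tfrac12\kappa\sigma^2\lambda .$$
Hence (E) decreases $J$ by at least $\lambda/(2\kappa)$. Under (A) every $\sigma\le1/\kappa$ is acceptable, so the decrease is at least $c\beta\lambda/\kappa$. ∎

### 2.2 Lower bounds

**Theorem 2.2.** *Fix $\Omega,O,T,a,b$ and either line search rule. There are $C,\gamma_0>0$ with the following property. For every $\gamma\le\gamma_0$ and $K\ge1$ there is $\nu_0>0$ such that, for each $\nu\in(0,\nu_0]$, some target $y_d\in L^2(Q)$ gives $C^{-1}\le e_1\le C$ and*

$$e_{k+1}\ge(1-C\gamma^2)\,e_k,\qquad \min\{\|q^k-\bar q\|^2,\|u^k-\bar u\|^2\}\ge C^{-1}e_k\qquad(1\le k\le K).$$

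Theorems 2.1 and 2.2 together give the exact order.

**Corollary.** *For small $\gamma$ and $0<\varepsilon\le\frac12$, the supremum over $\nu>0$ and $y_d$ of the number of steps needed to reach $e_k\le\varepsilon e_1$ lies between two positive constant multiples of $\gamma^{-2}\log(1/\varepsilon)$.*

From the same point $q^1$, steepest descent needs $O(\gamma^{-1}\log(1/\varepsilon))$ steps and the accelerated gradient method needs $O(\gamma^{-1/2}\log(1/\varepsilon))$; see [11, Chapter 2].

**Theorem 2.3.** *Fix $\Omega,O,T,a,b$ and $\nu>0$, and use rule (A). There are $C,\gamma_0>0$ such that, for every $\gamma\le\gamma_0$, some target gives $e_1\le C$ and*

$$\min\{\|q^k-\bar q\|,\|u^k-\bar u\|\}\ge C^{-1}\qquad\text{for }1\le k\le(C\gamma)^{-1}.$$

**Remark.** Our targets oscillate rapidly and have large norm, so $e_0$ is large. The first Newton step removes this part of the error, which is why we count from $q^1$. We give no quantitative bounds for $\nu_0$ or $\|y_d\|$. Since the target depends on $K$, there is no conflict with eventual superlinear convergence.

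## 3 Reduction to ramp problems

Algorithm 1 is invariant under rescaling of time and amplitude, and these operations change $\gamma$ and $\nu$ only by fixed factors. From now on we assume $T=4$ and $b-a=1$.

Let $h(\xi)=\min\{1,\max\{0,\xi\}\}$. A *ramp sum* is a finite sum

$$\Psi(x,t,\xi)=\Psi_0(x,t)+\sum_j\pi_j(x,t)\,h\big(\xi-\tau_j(x,t)\big)$$

with bounded measurable coefficients and $\pi_j\ge0$. Its *rise* is $\sum_j\pi_j$. Its *knots* at $(x,t)$ are the numbers $\tau_j$ and $\tau_j+1$ for which $\pi_j>0$. We usually suppress $(x,t)$ and write $\Psi'=\partial_\xi\Psi$.

For $\nu\ge0$, the associated *ramp problem* is to minimize

$$I(r)=\tfrac12\|r\|^2+\gamma\iint_{\mathcal O}\int_0^{S^*r/\gamma}\Psi(\xi)\,d\xi$$

over $L^2(Q)$. Its gradient and generalized Hessian are

$$DI(r)=r+S\Psi(S^*r/\gamma),\qquad H_I(r)=\mathrm{Id}+\gamma^{-1}S\Psi'(S^*r/\gamma)S^*.$$

Let $\bar r$ be the minimizer. Let $r^k$ and $d^k$ be the iterates and directions of Algorithm 1 applied to $I$ from $r^0=0$.

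**Theorem 3.1.** *Let $\Psi$ have rise at most $\frac12$. Assume for $0\le k<K$ that*

1. *$r^k\ne\bar r$, and $S^*r^k/\gamma$ avoids the knots almost everywhere;*
2. *$S^*d^k$ and $S^*\bar r$ are bounded functions;*
3. *under (A), no step that is tried gives equality in the Armijo test.*

*If $\nu>0$, put $\nu_m=\nu$. If $\nu=0$, let $\nu_m$ be any positive null sequence. Then there are targets $y_d^m$ such that Algorithm 1 for (1.1)–(1.2) with data $(\nu_m,y_d^m)$ satisfies, for $0\le k\le K$ and $m\to\infty$,*

$$q_m^{k+1}-\bar q_m\to r^k-\bar r,\qquad DJ_m(q_m^{k+1})\to DI(r^k)\qquad\text{in }L^2(Q),$$

$$J_m(q_m^{k+1})-J_m(\bar q_m)\to I(r^k)-I(\bar r).$$

*Proof.* The proof is given in the Appendix. ∎

## 4 The construction for small diffusion

For $\nu=0$, a ramp problem splits into problems in time alone, which interact only through the common stepsize. We design one such problem so that Newton's method with step $\rho\asymp\gamma$ follows a periodic orbit far from the minimizer and leaves it at a prescribed iteration. We then combine many copies, one of which leaves at each iteration. The waiting copies keep the step small, while the departed copies supply the decrease that the line search requires.

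Throughout this section $\rho$ is a sufficiently small power of $\beta$. Under (E) we set $\beta=\frac12$. Neither the constants nor the required smallness of $\rho$ depend on $K$.

### 4.1 A periodic orbit and its exit

For a ramp sum $\psi(t,\xi)$, consider

$$j(s)=\frac\rho2\int_0^4|s'|^2\,dt+\int_0^4\!\int_0^{s(t)}\psi(t,\xi)\,d\xi\,dt,\qquad s\in H^1(0,4),\quad s(4)=0.$$

Put $X=\{s\in W^{2,\infty}(0,4):s'(0)=s(4)=0\}$. The *Newton point* of $s$ is the result of a full Newton step from $s$. Integration by parts shows that $N\in X$ is the Newton point of $s$ if

$$\rho N''=\psi(s)+\psi'(s)(N-s)\quad\text{a.e.} \tag{4.1}$$

In words, the tangent to the graph of $\psi(t,\cdot)$ at $s(t)$ must pass through $(N(t),\rho N''(t))$.

Let $U_1=[0,1]$, $U_2=[2,3]$ and $\tau=t-2$. Define $D,G,\phi\in X$ to be affine on $[1,2]$ and $[3,4]$, with the following values elsewhere.

| | on $U_1$ | on $U_2$ |
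|---|---|---|
| $D$ | $1+t^2$ | $4+2\tau-\frac83\tau^2$ |
| $G$ | $5\sqrt\rho\,\cosh(t/\sqrt\rho)/\sinh(1/\sqrt\rho)$ | $G(1)+5+5\tau-\frac g2\tau^2$ |
| $\phi$ | $(1-t^2)^2/32$ | $0$ |

Here $g=10+\frac23G(1)$, which makes the pieces of $G$ join in $C^1$ with $G(4)=0$. On $U_1$ we have $G''=G/\rho$ and $-\frac18\le\phi''\le\frac14$. Set

$$\omega=1-\rho,\qquad n=\Big\lceil\frac{\ln3}\rho\Big\rceil,\qquad P=\frac{\omega^{n-2}}{1-\omega^n}(G-\omega D),\qquad R=\omega P-D .$$

Then $\omega R+G=\omega^{2-n}P$. The functions $D,G,P,R$ are bounded in $W^{1,\infty}$ uniformly in $\rho$.

As $\rho\to0$, we have $\omega^n\to\frac13$ and $g\to10$. Also, $P$ tends uniformly to $-\frac12(1+t^2)$ on $U_1$, and to $\frac12(1+3\tau-\frac73\tau^2)\in[\frac12,\frac{55}{56}]$ on $U_2$. Hence

$$-1.01<P<-0.49\ \text{ on }U_1,\qquad 0.49<P<0.99\ \text{ on }U_2. \tag{4.2}$$

Define

$$(x_l,N_l)=\begin{cases}(P,\,-D/\rho),&l=-n,\\ (R,\ G/\rho),&l=-n+1,\\ (\omega^lP,\ 0),&-n+2\le l\le-1,\\ \big(\omega^lP+(1-\omega^l)\phi/\rho,\ \phi/\rho\big),&l\ge0,\end{cases}$$

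and extend the first three cases with period $n$ to all $l<0$. Then $x_0=x_{-n}$ and

$$x_{l+1}=x_l+\rho(N_l-x_l)\qquad(l\in\mathbb Z). \tag{4.3}$$

### 4.2 The nonlinearity

For $0\le\eta\le\rho/2$, put $A=(1+\rho)P$ and $B=(1+\eta)P$. We define $\psi_\eta(t,\cdot)$ by one value and its derivative. Outside $U_1\cup U_2$ it is zero.

On $U_1$, where $A<B<0$, let

$$W=\frac{A+2}{A+D/\rho},\qquad Y=A+W(B-A),\qquad W_*=\frac{\phi''-Y}{\phi/\rho-B},\qquad L=\lfloor\phi/\rho-B\rfloor+1,$$

$$\psi_\eta(A)=A,\qquad\psi_\eta'=(1-W)\chi_{(A-3,A)}+W\chi_{(B-4,B)}+W_*\chi_{(B,B+L)}.$$

On $U_2$, where $0<B<A<1$, let

$$\psi_\eta(B)=\tfrac{16}3,\qquad\psi_\eta'=\tfrac{16}{3A}\chi_{(A,A+3)}+\tfrac{16}{3B}\chi_{(B-1,B)}+\big(\tfrac{16}3+g-\tfrac{16}{3B}\big)\chi_{(B-2,B-1)}.$$

The next table lists the affine pieces that we use. Substitution shows that the lines in each row pass through $(N,\rho N'')$.

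| $N$ | interval on $U_1$ | $\psi_\eta(\xi)$ | interval on $U_2$ | $\psi_\eta(\xi)$ |
|---|---|---|---|---|
| $-D/\rho$ | $(A,B)$ | $A+W(\xi-A)$ | $(B,A)$ | $16/3$ |
| $G/\rho$ | $(A-3,A)$ | $\xi$ | $(-\infty,B-2)$ | $-g$ |
| $0$ | $(A-3,A)$ | $\xi$ | $(A,A+3)$ | $16\xi/(3A)$ |
| $\phi/\rho$ | $(B,B+L)$ | $Y+W_*(\xi-B)$ | $(B-1,B)$ | $16\xi/(3B)$ |

Outside $U_1\cup U_2$, both sides of (4.1) vanish for these four functions $N$. So if $s$ takes its values in the intervals of one row, its Newton point is the $N$ of that row. Let $j_\eta$ denote the functional with nonlinearity $\psi_\eta$.

**Lemma 4.1.** *The function $\psi_\eta$ is a ramp sum with rise at most $50$ and knots in $(A+\mathbb Z)\cup(B+\mathbb Z)$. The minimizer of $j_\eta$ is $\phi/\rho$.*

*Proof.* On $U_1$, (4.2) gives $0<W<1$ and $-1.02<A\le Y\le B<-0.49$, so $W_*>0$. On $U_2$ we have $16/(3B)<11<\frac{16}3+g$. Thus all coefficients in $\psi_\eta'$ are positive. Each interval in its definition has integer length and splits into unit intervals, which gives the ramp sum.

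The rise is at most $4+1.27(1+1/0.49)<8$ on $U_1$. On $U_2$ it equals $16/A+\frac{16}3+g<50$. Finally, $\phi/\rho$ takes its values in the intervals of the last row. Hence $\psi_\eta(\phi/\rho)=\phi''$, which is the Euler equation of $j_\eta$. ∎

In particular, $0\le\psi_\eta'\le50$ and $|\psi_\eta|\le56$.

A small decaying perturbation now determines the exit time. For $0<\delta\le\rho/4$ and integers $i,k\ge0$, put

$$\eta_i=\delta\omega^{i-1},\qquad s_{i,k}=x_{k-i}+\delta\omega^kP .$$

**Lemma 4.2.** *The function $s_{i,k}$ avoids the knots of $\psi_{\eta_i}$ almost everywhere. Its Newton point for $j_{\eta_i}$ is $N_{k-i}$, and the Newton step with stepsize $\rho$ leads to $s_{i,k+1}$.*

*Proof.* Write $l=k-i$ and $s=s_{i,k}$. We locate $s$ in the table.

- If $l<0$ and $l\equiv0\pmod n$, then $s=(1+\delta\omega^k)P$ and $k\le i-n$. Hence $\eta_i<\delta\omega^k<\rho$, so $s$ lies strictly between $A$ and $B$. This is the first row.
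- If $l<0$ and $l\equiv1\pmod n$, then $s=P-D+O(\rho)$. Since $1\le D\le2$ on $U_1$ and $D\ge\frac{10}3$ on $U_2$, this is the second row.
- For the other $l<0$, we have $s=\xi P$ with $1+\rho<\omega^{-1}\le\xi\le3+o(1)$. By (4.2), this is the third row.
- If $l\ge0$, then $s=\omega^l(1+\delta\omega^i)P+(1-\omega^l)\phi/\rho$. Since $\delta\omega^i<\eta_i$, both $(1+\delta\omega^i)P$ and $\phi/\rho$ lie in the intervals of the last row. So does $s$.

The Newton point is therefore $N_l$, and (4.3) gives $\omega s_{i,k}+\rho N_l=s_{i,k+1}$.

On each of $U_1$ and $U_2$, the differences $s-A$ and $s-B$ are nonzero linear combinations of the analytic functions $D,G,\phi$. No such combination is a nonzero constant. On $U_1$ this follows from the linear independence of $1,D,G,\phi$. On $U_2$ it follows because $D'=2-\frac{16}3\tau$ and $G'=5-g\tau$ are linearly independent. Hence the differences take integer values at only finitely many $t$. ∎

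### 4.3 Computation of the stepsize

For $\sigma\in[0,1]$, define

$$f_l(\sigma)=j_0\big(x_l+\sigma(N_l-x_l)\big)-j_0(\phi/\rho),$$

$$f^\delta_{i,k}(\sigma)=j_{\eta_i}\big(s_{i,k}+\sigma(N_{k-i}-s_{i,k})\big)-j_{\eta_i}(\phi/\rho).$$

These functions are strictly convex. As $\eta\downarrow0$, $\psi_\eta(t,\cdot)\to\psi_0(t,\cdot)$ uniformly for each $t$, since the floor function is right-continuous. Dominated convergence gives

$$f^\delta_{i,k}\to f_{k-i}\quad\text{in }C^1[0,1]\quad\text{as }\delta\to0. \tag{4.4}$$

Newton directions are descent directions, so (4.4) implies $f_l'(0)\le0$.

The functional $j_0$ is quadratic on the segment from $P$ to its minimizer $\phi/\rho$. Hence

$$f_l(\sigma)=E\,\omega^{2l}(1-\sigma)^2\qquad(l\ge0),\qquad E=f_0(0). \tag{4.5}$$

We have $E\ge\frac\rho2\|(\phi/\rho-P)'\|^2$. Also $j_0(\phi/\rho)\ge-C/\rho$, and $|j_0(x_l)|\le C$ for $l\le0$. Therefore

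$$C^{-1}\le\rho f_l(0)\le C\qquad(l\le0). \tag{4.6}$$

Put $\bar\rho=\rho/\sqrt\beta$ and define the linear functional

$$\Lambda f=f'(\rho)\ \text{ under (E)},\qquad\Lambda f=\frac{f(\bar\rho)-f(0)}{\bar\rho}-cf'(0)\ \text{ under (A)}.$$

If $f$ is strictly convex and $\Lambda f=0$, the line search applied to $f$ returns $\rho$. Under (A) this holds because the difference quotient is strictly increasing and $\rho<\bar\rho<\rho/\beta$. For the same reason, no trial step gives equality.

For $\omega^2<\mu<1$, put

$$\Phi_\mu=\sum_{l\in\mathbb Z}\mu^{-l}f_l=\frac1{1-\mu^n}\sum_{l=1}^n\mu^lf_{-l}+\frac{E(1-\sigma)^2}{1-\omega^2/\mu}.$$

The next lemma is the source of the exponent $2$.

**Lemma 4.3.** *There is a constant $M$ such that, for all small $\rho$, some $\mu\in(1-M\rho^2,1)$ satisfies $\Lambda\Phi_\mu=0$.*

*Proof.* Let $F=\sum_{l=1}^nf_{-l}$. Since $f_l(\rho)=f_{l+1}(0)$ and $x_0=x_{-n}$, we have $F(\rho)=F(0)$. Strict convexity gives $F'(0)<0<F'(\rho)$ and $F(\bar\rho)>F(0)$. Thus $\Lambda F>0$, and $\Lambda\Phi_\mu\to+\infty$ as $\mu\uparrow1$.

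With $d=N_l-x_l$, the derivative $f_l'$ has Lipschitz constant at most $L_l=\rho\|d'\|^2+50\|d\|^2$. Since $f_l'(0)\le0$, we get $\Lambda f_l\le\bar\rho L_l$. Within one period, $L_l=O(\rho^{-2})$ for two indices and $L_l=O(1)$ for the other $n-2$.

Furthermore, $\Lambda[(1-\sigma)^2]\le-\frac12$ and $0<1-\omega^2/\mu\le2\rho$. Together with (4.6), these bounds give

$$\Lambda\Phi_\mu\le\frac{C}{\rho(1-\mu^n)}-\frac1{C\rho^2}.$$

Take $M=4C^2$ and $\mu=1-M\rho^2$. For small $\rho$ we have $1-\mu^n\ge1-e^{-M\rho}\ge M\rho/2$, so $\Lambda\Phi_\mu<0$. The claim follows by continuity in $\mu$. ∎

**Lemma 4.4.** *Let $K\ge2$. There are $\delta>0$ and positive weights $w_i$, $0\le i<K+n$, with sum one and the following properties. Newton's method with line search for $\sum_iw_ij_{\eta_i}(s_i)$, started at $(s_{i,0})_i$, takes the step $\rho$ for $0\le k<K$, with no equality in any Armijo test. Its iterates are $(s_{i,k})_i$, and its objective gaps $\hat e_k$ satisfy*

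$$C^{-1}<\rho\hat e_0<C,\qquad\hat e_{k+1}>(1-M\rho^2)\hat e_k,\qquad\sum_{i>k}w_i>C^{-1}\rho\hat e_k\qquad(0\le k\le K-2). \tag{4.7}$$

*Proof.* Take $\mu$ from Lemma 4.3 and begin with the unnormalized weights

$$\tilde w_0=\frac1{1-\omega^2/\mu},\qquad\tilde w_i=\mu^i\quad(1\le i<K),\qquad\tilde w_i=\frac{\mu^i}{1-\mu^n}\quad(K\le i<K+n).$$

By (4.5) and periodicity,

$$\sum_i\tilde w_if_{k-i}=\sum_{i\in\mathbb Z}\mu^if_{k-i}=\mu^k\Phi_\mu\qquad(0\le k<K). \tag{4.8}$$

Thus, in the limit $\delta=0$, every line search returns $\rho$ and $\hat e_k=\mu^k\hat e_0$.

For small $\rho$ we have $\tilde w_0\le1/\rho\le\mu/(1-\mu)$, and $\sum_{i>k}\tilde w_i=\mu^{k+1}/(1-\mu)$ for $k<K$. After normalization this gives $\sum_{i>k}w_i\ge\mu^k/2$. With (4.6), we obtain (4.7) at $\delta=0$.

Under (A), only finitely many strict inequalities are involved. By (4.4) they persist for small $\delta>0$.

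Under (E), we adjust the weights. By (4.8), the weight vector lies in the kernel of the $K\times(K+n)$ matrix $(f_{k-i}'(\rho))_{k,i}$. For $i<K$, subtract column $i+n$ from column $i$. The result vanishes in the rows $k<i$ and equals $f_0'(\rho)-f_{-n}'(\rho)$ in row $i$. This entry is negative. Indeed $f_0'(\rho)<0$, while

$$f_{-n}'(\rho)=-\frac1\rho\int_0^4\psi_0(R)\,D\,dt+O(1)>0,$$

because $\psi_0(R)\le-1$ and $D\ge1$ on $U_1\cup U_2$. The matrix therefore has full row rank.

Consequently, the orthogonal projection of the weight vector onto the kernel of $\big((f^\delta_{i,k})'(\rho)\big)_{k,i}$ tends to that vector as $\delta\to0$. For small $\delta$ the projection is positive, and after normalization it still satisfies (4.7). With these weights every exact step equals $\rho$.

In both cases, Lemma 4.2 identifies the iterates by induction. ∎

### 4.4 Proof of Theorem 2.2

Let $\rho$ be a power of $\beta$ in $[100\gamma,100\gamma/\beta]$, and apply Lemma 4.4 with $K+1$ in place of $K$. Partition $O$ into measurable sets with $|O_i|=w_i|O|$. For $x\in O_i$, put

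$$\Psi(x,t,\xi)=\frac\gamma\rho\,\psi_{\eta_i}\big(t,s_{i,0}(t)+\xi\big)-\gamma s_{i,0}''(t).$$

By Lemma 4.1, this ramp sum has rise at most $\frac12$. Consider its ramp problem with $\nu=0$.

Let $r=-\gamma(s_i-s_{i,0})'$ on $O_i\times(0,4)$ and $r=0$ outside $\mathcal O$. Then $S_0^*r/\gamma=s_i-s_{i,0}$ on $O_i\times(0,4)$, and integration by parts gives

$$I(r)=\frac{\gamma^2|O|}\rho\sum_iw_i\big(j_{\eta_i}(s_i)-j_{\eta_i}(s_{i,0})\big).$$

The generalized Hessians correspond in the same way. The closed subspace of such $r$ is invariant under $DI$ and under the self-adjoint operators $H_I(r)$. Hence Algorithm 1 for $I$ is the iteration of Lemma 4.4, and $\bar r$ corresponds to $s_i=\phi/\rho$. In particular,

$$I(r^k)-I(\bar r)=|O|\,(\gamma/\rho)^2\,\rho\hat e_k .$$

On $O_i\times(0,4)$ we have

$$r^k-\bar r=\frac\gamma\rho\big(\phi'-\rho s_{i,k}'\big),\qquad DI(r^k)-(r^k-\bar r)=\frac\gamma\rho\int_0^t\big(\psi_{\eta_i}(s_{i,k})-\phi''\big).$$

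Suppose $i>k$. Then $s_{i,k}'$ is uniformly bounded, and on $U_1$ we have $\psi_{\eta_i}(s_{i,k})-\phi''\le Y+\frac18<-\frac13$. So both displayed functions have $L^2(0,4)$ norm at least a positive constant. By (4.7), their squared $L^2(Q)$ norms are at least a constant multiple of $I(r^k)-I(\bar r)$.

Lemmas 4.2 and 4.4 verify the hypotheses of Theorem 3.1. That theorem transfers the strict inequalities to (1.1)–(1.2), with $q^{k+1}$ corresponding to $r^k$. The bound for the control follows from (2.1) and $\|S\|\le T$. Since the null sequence $\nu_m$ is arbitrary, the conclusion holds for all sufficiently small $\nu$. ∎

## 5 Fixed diffusion

We now prove Theorem 2.3. Fix a closed ball $\mathcal B\subset\mathcal O$, and put $f_1=\frac14\chi_{\mathcal B}$ and $v_1=Sf_1$. The function $S^*v_1$ is bounded and continuous in $\mathcal O$. It is positive because the Dirichlet heat kernel is positive. Hence $S^*v_1\ge c_1>0$ on $\mathcal B$.

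Take $0\ne\zeta\in C_c^\infty(\mathcal O\setminus\mathcal B)$, and put $v_2=-(\partial_t+\nu\Delta)\zeta$ and $f_2=(\partial_t-\nu\Delta)v_2$. Then $S^*v_2=\zeta$, $Sf_2=v_2$ and $\langle v_1,v_2\rangle=0$. Scale $\zeta$ so that

$$(1-c)\|v_2\|^2=\big(c+\tfrac{1-\beta}2\big)\|v_1\|^2 .$$

Let $\rho$ be a power of $\beta$ in $[\gamma/c_1,\gamma/(\beta c_1)]$ and put $\lambda_0=\rho/(2-\rho)$. Consider the ramp sum

$$\Psi(\xi)=(\lambda_0-1)f_1-f_2+2f_1\,h\big(\xi+\lambda_0S^*v_1/\gamma+\tfrac12\big),$$

whose rise is at most $\frac12$.

Write $r=(\lambda-\lambda_0)v_1+(1-\vartheta)v_2$. The starting point is $(\lambda,\vartheta)=(\lambda_0,1)$, and the minimizer is $(0,0)$. If $|\lambda|\ge\lambda_0$, then $|\lambda S^*v_1/\gamma|>\frac12$ on $\mathcal B$. In that case the knots are avoided, $H_I(r)=\mathrm{Id}$, and

$$DI(r)=(\lambda+\operatorname{sign}\lambda)v_1-\vartheta v_2,\qquad I(r)=\big(\tfrac12\lambda^2+|\lambda|\big)\|v_1\|^2+\tfrac12\vartheta^2\|v_2\|^2+\text{const}.$$

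The constant is the same for both signs of $\lambda$, since $2h(\cdot+\frac12)-1$ is odd.

A step $\rho$ maps $(\pm\lambda_0,\vartheta)$ to $(\mp\lambda_0,(1-\rho)\vartheta)$. Longer steps also end in the region $|\lambda|\ge\lambda_0$. For $\rho\le\sigma\le1$, the Armijo test at $(\pm\lambda_0,\vartheta)$ therefore reads

$$c+\Big(1-\frac\rho\sigma\Big)\Big(1+\frac{\sigma-\rho}2\Big)\le\Big(1-c-\frac\sigma2\Big)\frac{\vartheta^2\|v_2\|^2}{(1+\lambda_0)^2\|v_1\|^2}.$$

Fix $\vartheta_0\in(0,1)$ with $\vartheta_0^2(c+\frac{1-\beta}2)>c$, and let $\vartheta_0\le\vartheta\le1$. For $\sigma\ge\rho/\beta$, the left side is at least $c+1-\beta$ and the right side is at most $c+\frac{1-\beta}2$, so the test fails. For $\sigma=\rho$ and small $\rho$, it holds strictly.

Consequently, as long as $(1-\rho)^k\ge\vartheta_0$,

$$r^k-\bar r=(-1)^k\lambda_0v_1-(1-\rho)^kv_2,\qquad DI(r^k)-(r^k-\bar r)=(-1)^kv_1 .$$

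Both norms stay above a positive constant for a number of steps of order $\gamma^{-1}$. The initial gap is at most $\frac12\|DI(0)\|^2\le C$. Theorem 3.1 and (2.1) complete the proof. ∎

## 6 Conclusions

For Dual+SSN with exact or Armijo line search, the contraction factor $1-\Theta(\gamma^2)$ is the best that holds uniformly in the target and the diffusion coefficient. The slow phase is visible in the state and the control as well as in the objective. It occurs with exact Newton solves, so better preconditioning of those solves cannot remove it. A better guarantee requires a different globalization or further assumptions on the data. For fixed $\nu$ and the Armijo rule, our results place the worst-case exponent of $1/\gamma$ between $1$ and $2$, and we have not determined its exact value.

## Appendix

Here we prove Theorem 3.1. Choose $Z_0$ so large that the convex set

$$\mathcal V=\{r:|S^*r/\gamma|\le Z_0\text{ a.e.}\}$$

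contains $\bar r$ and all points $r^k+\sigma d^k$ with $k<K$ and $0\le\sigma\le\max\{1,\sigma_k\}$.

**Step 1: $\Psi$ is an average of shifted projections.** Put $z_j=a-\tau_j$, so that $\operatorname{Pr}(z_j+\xi)=a+h(\xi-\tau_j)$. Add two further indices, each with weight $\pi_*=\frac12(1-\sum_j\pi_j)\ge\frac14$, and with shifts $z_*\pm Z$.

When these two projections are saturated, they contribute $\pi_*(a+b-2z_*)$ to the sum in (A.1) below. Choose the bounded function $z_*$ to match the constant term of $\Psi$. Then choose $Z$ so large that both are strictly saturated for $|\xi|\le Z_0$. The enlarged family satisfies $\sum_j\pi_j=1$ and

$$\Psi(\xi)=\sum_j\pi_j\big(\operatorname{Pr}(z_j+\xi)-z_j\big)\qquad(|\xi|\le Z_0), \tag{A.1}$$

with no new knots in this range.

**Step 2: chattering.** Let $\chi_j^m$ be the indicator of the set of $(x,t)\in\mathcal O$ where the fractional part of $mt$ lies in $[\sum_{i<j}\pi_i,\sum_{i\le j}\pi_i)$. These sets partition $\mathcal O$.

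For almost every $x$, $\chi_j^m(x,\cdot)$ converges weakly-$*$ to $\pi_j(x,\cdot)$. For simple functions this is the Riemann–Lebesgue lemma for periodic functions. The general case follows by approximating the partial sums from above and below by simple functions. Dominated convergence then gives $S_0((\chi_j^m-\pi_j)f)\to0$ for every $f\in L^2(\mathcal O)$.

In a Dirichlet eigenmode with eigenvalue $\lambda$, we have $S_\nu f=S_0f-(\nu\lambda e^{-\nu\lambda t})*S_0f$. Young's inequality gives $\|S_\nu f\|\le2\|S_0f\|$ for every $\nu$. Write $S_m=S_{\nu_m}$. Strong continuity of the heat semigroup gives $S_m\to S$ and $S_m^*\to S^*$ strongly. Hence

$$S_m(\chi_j^mf_m)\to S(\pi_jf)\qquad\text{whenever }f_m\to f\text{ in }L^2(\{\pi_j>0\}). \tag{A.2}$$

**Step 3: the targets.** Choose $z^m\in C_c^\infty(\mathcal O)$ with

$$\zeta^m:=z^m-\sum_j\chi_j^mz_j\to0\ \text{ in }L^2,\qquad\|\partial_tz^m\|\to\infty .$$

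The second condition can be met by adding a small, rapidly oscillating test function. Define

$$\hat q_m=-\gamma(\partial_t+\nu_m\Delta)z^m,\qquad y_d^m=\hat q_m+S_mz^m .$$

Then $S_m^*\hat q_m=\gamma z^m$. Since $\partial_tz^m$ and $\Delta z^m$ are orthogonal, $\|\hat q_m\|\to\infty$.

The shifted functional $I_m(r)=J_m(\hat q_m+r)-J_m(\hat q_m)$ has gradient

$$DI_m(r)=r+\sum_jS_m\Big(\chi_j^m\big[\operatorname{Pr}(z_j+\zeta^m+S_m^*r/\gamma)-z_j-\zeta^m\big]\Big).$$

Suppose $r_m\to r\in\mathcal V$. By (A.1) and (A.2), $DI_m(r_m)\to DI(r)$. Integrating along the segments from $0$ to $r_m$ gives $I_m(r_m)\to I(r)$.

Suppose also that $S^*r/\gamma$ avoids the knots. Then the indicators $\chi_{[a,b]}(z_j+\zeta^m+S_m^*r_m/\gamma)$ converge in measure on $\{\pi_j>0\}$ to $\chi_{[a,b]}(z_j+S^*r/\gamma)$. By (A.2), the generalized Hessians of $I_m$ at $r_m$ converge strongly to $H_I(r)$. They are all bounded below by the identity, so the Newton directions converge as well.

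**Step 4: the first iteration.** Since $a<0<b$, we have $H_m(0)=\mathrm{Id}+S_mS_m^*/\gamma$ and $DJ_m(0)=-y_d^m$. The first Newton direction is therefore $\hat q_m$. Put $r_m^k=q_m^{k+1}-\hat q_m$.

The inequality $\theta(p)\le p^2/(2\gamma)$ gives $J_m(\hat q_m)\le J_m(0)+\frac12\langle DJ_m(0),\hat q_m\rangle$. Thus (A) accepts the full step, and $r_m^0=0$.

Under (E), $r_m^0$ minimizes $I_m$ on the line spanned by $\hat q_m$. Strong convexity gives

$$\|r_m^0\|\le\frac{|\langle DI_m(0),\hat q_m\rangle|}{\|\hat q_m\|}=\frac{\gamma\,|\langle\operatorname{Pr}z^m-z^m,z^m\rangle|}{\|\hat q_m\|}\to0 .$$

**Step 5: induction.** Suppose $r_m^k\to r^k$ with $k<K$. By Step 3, the Newton directions $d_m$ at $r_m^k$ converge to $d^k\ne0$. Under (A), the finitely many strict tests have the same outcomes for large $m$. Under (E), strong convexity shows that the exact steps $\sigma^m$ satisfy

$$|\sigma^m-\sigma_k|\,\|d_m\|^2\le\big|\langle DI_m(r_m^k+\sigma_kd_m),d_m\rangle\big|\to0 .$$

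In both cases $r_m^{k+1}\to r^{k+1}$.

Finally, $\|\bar q_m-\hat q_m-\bar r\|\le\|DI_m(\bar r)\|\to0$. The three asserted limits now follow from Step 3. ∎
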